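# A Sharp Capacity Threshold for Model Susceptibility to Membership Inference Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fano's inequality shows that a model resists membership inference when it carries little information about which records were used to train it. We ask how large a model family must be for this information to stay bounded while the test error decreases at the rate $1/n$. For every $d\ge2$ we give a task of VC dimension at most $d$ on which the required VC dimension is exactly $s=\lfloor 2^d/d\rfloor$.

Suppose a learner chooses its models from a family of VC dimension below $s$ and has expected error $O(1/n)$. Then its worst-case mutual information tends to infinity with $n$. With high probability, a label-only attack also names an unbounded number of its training records without a false accusation. This holds for every training procedure, randomized or not, although a vote of three hypotheses already attains the optimal error. At VC dimension $s$, a greedy learner has expected error at most $s/(n+1)$ and leaks at most $2s$ bits for every $n$. Bounded membership leakage can therefore require exponential overparameterization.

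## 1 Introduction

A membership inference attack (MIA) examines a trained model and decides which records were in its training set (Shokri et al. 2017). Jha et al. (2020) bounded the success of such attacks through an extension of Fano's inequality. They proposed mutual information as a measure of susceptibility and suggested using it as a regularizer. Their proposal leads to a basic question: how small can this information be made without losing accuracy?

Learning theory has studied the same question under the name *conditional mutual information* (CMI). A class of VC dimension $d$ can be learned from $n$ correctly labeled records with expected error $O(d/n)$. Steinke and Zakynthinou (2020a, 2020b) gave a learner with CMI $O(d\log n)$ and conjectured that $O(d)$ is possible.

Haghifam et al. (2021) refuted this conjecture for *proper* learners, whose models must belong to the target class. Their proof uses classes on which proper learners cannot reach error $O(1/n)$ at all. That obstruction disappears if the model family is slightly enlarged, since a majority of three hypotheses has optimal expected error (Aden-Ali et al. 2024). Hanneke and Wang (2026) recently showed that a small vote can also reveal only $O(d)$ bits through its predictions on the candidate records. They left open the information in the model itself.

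These results suggest that a modest enlargement of the model family might give both optimal error and bounded leakage. We prove that it does not. Our contributions are the following.

- We give a task of VC dimension at most $d$ on which every learner with expected error $O(1/n)$ and a model family of VC dimension below $s=\lfloor2^d/d\rfloor$ exposes an unbounded number of training records. The attack uses only predicted labels (Theorem 1).
- We deduce that the mutual information of every such learner is unbounded (Theorem 2). This refutes the Steinke–Zakynthinou conjecture for all improper learners whose model families have VC dimension $2^{o(d)}$. The same holds for ensembles of fewer than $s$ hypotheses under any aggregation rule.
- We show that the threshold is exact. A family of VC dimension $s$ permits error $O(1/n)$ with information bounded independently of $n$ (Theorem 3).

We do not settle the conjecture for model families of unrestricted capacity. Section 5 describes the other limits of the result.

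## 2 Result Summary

**Learning task.** Write $\mathbb N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. An input is an increasing tuple $x=(x_1,\dots,x_s)\in\mathbb N^s$, which we also view as a set. The target class $\mathcal H_s$ consists of the functions

$$h_c(x)=|\{i:x_i<c\}|\bmod 2,\qquad c\in\mathbb N .$$

As $c$ increases, the labels of $m$ fixed inputs change at no more than $sm$ places. Hence $\mathcal H_s$ produces at most $sm+1$ labelings of them. For $d\ge2$ and $s=\lfloor2^d/d\rfloor$ we have $s(d+1)+1<2^{d+1}$, so $\mathcal H_s$ has VC dimension at most $d$.

A *record* is a labeled input. A distribution $P$ on records is *realizable* if one $h_c$ gives all its labels. The test error of a model $f$ is $\operatorname{err}_P(f)=\Pr_{(x,y)\sim P}[f(x)\ne y]$.

**Model capacity.** A learner is a possibly randomized map from samples of $n$ records to binary classifiers. It has *capacity at most* $D$ if all its outputs lie in one family $\mathcal G$ of VC dimension at most $D$. The family may depend on $n$ and need not be related to $\mathcal H_s$. A learner specified only on realizable samples is extended to other samples by a fixed member of $\mathcal G$.

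**MIA attacker model.** The attacker knows the learner and $P$. It queries the model's predicted labels on finitely many inputs, and then accuses some records of being training records. It has no other information about the training sample.

**Measure of susceptibility.** Draw a population $\mathcal D$ of $2n$ independent records from $P$, arranged in $n$ pairs. An independent uniform vector $U\in\{0,1\}^n$ selects one record from each pair for training. If $f$ is the resulting model, put

$$\mathbb I_P=\mathbb I(U;f\mid\mathcal D).$$

This is the CMI of the learner. Information is measured in bits. Since $f$ denotes only the prediction function, lower bounds on $\mathbb I_P$ also apply when the weights are released.

**Key observation.** On a suitable set of inputs, a model of capacity below $s$ responds to fewer than $s$ locations on the number line. We call these locations its cuts. We build a distribution with $K$ nested levels such that an accurate model must put a cut inside a designated range at every level. Ramsey's theorem ensures that doing so reveals a training record of that level. A single cut can thus reveal $K$ different records.

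**The capacity threshold.** Define

$$\Lambda_D(n)=\inf_{\text{learners of capacity}\,\le D}\ \ \sup_{P\text{ realizable}}\Big(\mathbb I_P+n\,\mathbb E\operatorname{err}_P(f)\Big).$$

For every $s\ge1$, our results give

$$\lim_{n\to\infty}\Lambda_{s-1}(n)=\infty\qquad\text{and}\qquad\sup_n\Lambda_s(n)\le3s .$$

## 3 Theoretical Bounds on MIA Success Below and At the Threshold

### 3.1 Fano's Inequality and Ramsey's Theorem

We use Fano's inequality in its divergence form. If an event $\mathcal E$ has probability at most $2^{-K}$ under a law $Q'$, then every law $Q$ satisfies

$$\mathrm{KL}(Q\,\|\,Q')\ge K\,Q(\mathcal E)-1. \tag{1}$$

This follows by applying data processing to the indicator of $\mathcal E$ and bounding the binary entropy by $1$.

We also use Ramsey's theorem (Ramsey 1930). Suppose the $k$-element subsets of a set are colored with finitely many colors. A subset is *homogeneous* if all its $k$-element subsets have the same color.

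- Every such coloring on $\mathbb N$ has an infinite homogeneous subset.
- Every such coloring on $[R]$ has a homogeneous subset of any prescribed size, provided $R$ is large enough in terms of that size, $k$ and the number of colors.

Repeated application gives a subset that is homogeneous for several colorings at once.

### 3.2 An Attack on Every Learner Below the Threshold

We first prove two lemmas. The first describes the models in a family of small capacity. The second restricts where a learner can put its cuts.

**Lemma 1.** *Let $\mathcal G$ have VC dimension at most $s-1$, and let $M\ge1$. There are positive integers $w_1<\dots<w_M$ such that every $f\in\mathcal G$ has sets $\mathrm{Bad},\mathrm{Cut}\subseteq[M]$ with*

$$|\mathrm{Bad}|<s^2,\qquad|\mathrm{Cut}|\le s-1,$$

*and with the following property. Let $\alpha,\alpha'$ be increasing $s$-tuples in $[M]\setminus\mathrm{Bad}$. If, for every $i$, the closed interval between $\alpha_i$ and $\alpha'_i$ avoids $\mathrm{Cut}$, then*

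$$f(w_{\alpha_1},\dots,w_{\alpha_s})=f(w_{\alpha'_1},\dots,w_{\alpha'_s}).$$

*Proof.* Color each $s^2$-element set $Y\subseteq\mathbb N$ by the collection of labelings that $\mathcal G$ induces on the $s$-element subsets of $Y$. Here subsets are indexed by their positions in $Y$, so there are finitely many colors. Let $\Omega$ be an infinite homogeneous set.

A list of $s$ inputs from $\Omega$ uses at most $s^2$ numbers, and we can pad these to exactly $s^2$ with larger elements of $\Omega$. Hence the set of label vectors that $\mathcal G$ realizes on the list depends only on its *order type*, meaning the equalities and inequalities among its entries.

Fix $f\in\mathcal G$. A *flip* is a triple $(A,p,q)$ in which $p<q$ belong to $\Omega$, the set $A\subseteq\Omega\setminus[p,q]$ has $s-1$ elements, and

$$f(A\cup\{p\})\ne f(A\cup\{q\}).$$

A family of flips is *separated* if its intervals $[p,q]$ are pairwise disjoint and each of its sets $A$ avoids all these intervals.

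*A separated family has at most $s-1$ members.* Suppose $(A_i,p_i,q_i)_{i\in[s]}$ is separated. Consider the $2^s$ lists $(A_i\cup\{e_i\})_{i\in[s]}$ with $e_i\in\{p_i,q_i\}$. They have the same order type, because $e_i$ is the only entry of the list in $[p_i,q_i]$. Every vector in $\{0,1\}^s$ is the label vector of $f$ on one of these lists. Therefore $\mathcal G$ realizes all $2^s$ vectors on each list. This contradicts the bound on its VC dimension.

*Choice of* Bad. Let $\Omega'$ consist of the first $M(s+1)$ elements of $\Omega$. Divide it into $M$ consecutive blocks of size $s+1$, and let $w_\beta$ be the least element of block $\beta$.

Call a flip *short* if $A\subseteq\Omega'$ and $p,q$ are consecutive elements of $\Omega'$. Take a maximal separated family of short flips, and let $E$ be the union of its sets $A\cup\{p,q\}$. Then $|E|\le(s-1)(s+1)<s^2$. Let $\mathrm{Bad}$ be the set of blocks that meet $E$, and call the other blocks *good*.

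Suppose two inputs lie in good blocks and have the same number of entries in each block. We can turn one into the other by repeatedly moving an entry to an adjacent unoccupied position in its block. No such move changes $f$, since it would give a short flip that extends the maximal family. Thus, on these inputs, $f$ is a function $F$ of the multiset of occupied blocks. The blocks are large enough that $F$ is defined on every multiset of $s$ good blocks.

*Choice of* Cut. For a good block $\beta$, let $\beta^+$ be the next good block, if there is one. Put $\beta$ in $\mathrm{Cut}$ if

$$F(\mathcal A+\beta)\ne F(\mathcal A+\beta^+)$$

for some multiset $\mathcal A$ of $s-1$ good blocks.

Each such $\beta$ gives a flip. Take $p$ to be the largest element of block $\beta$ and $q$ the least element of block $\beta^+$. Represent $\mathcal A$ using only interior elements of good blocks, which is possible because each block has $s-1$ of them. These flips form a separated family, so $|\mathrm{Cut}|\le s-1$.

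Finally, let $\alpha,\alpha'$ be as in the statement. Move each $\alpha_i$ to $\alpha_i'$ in turn, passing through consecutive good blocks. None of these blocks belongs to $\mathrm{Cut}$, so $F$ never changes. ∎

**Lemma 2.** *For all positive integers $m,q,D$ and every $\eta>0$, there is an integer $R=R(m,q,D,\eta)$ with the following property.*

*For each $e\in[q]$, let $I_e\subseteq[m]$. For each increasing tuple $\tau\in[R]^{I_e}$, let $\mu_{e,\tau}$ be a nonnegative measure on $[R]$ of total mass at most $D$. Then there are elements*

$$u_0<t_1<u_1<t_2<\dots<t_m<u_m$$

*of $[R]$ such that, for every $e$ and every $a\in[m]\setminus I_e$,*

$$\mu_{e,\,t|_{I_e}}\big([u_{a-1},u_a)\big)<\eta .$$

*Proof.* Fix $e$ and $a\notin I_e$, and let $b$ be the number of elements of $I_e$ below $a$. Color a subset $\{y_1<\dots<y_{|I_e|+2}\}$ of $[R]$ by

$$\left\lfloor\mu_{e,\tau}\big([y_{b+1},y_{b+2})\big)/\eta\right\rfloor ,$$

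where $\tau$ lists its elements other than $y_{b+1}$ and $y_{b+2}$.

This defines at most $qm$ colorings. Each colors subsets of size at most $m+1$ with at most $D/\eta+1$ colors. If $R$ is large enough in terms of $m,q,D,\eta$, some set of $2m+1$ elements is homogeneous for all of them. Name its elements $u_0<t_1<\dots<t_m<u_m$.

For $a\notin I_e$, write $\mu=\mu_{e,t|_{I_e}}$. Add to $\{t_i:i\in I_e\}$ any one of the pairs

$$\{u_{a-1},t_a\},\qquad\{t_a,u_a\},\qquad\{u_{a-1},u_a\}.$$

In each case the added pair occupies positions $b+1$ and $b+2$. The three resulting sets have a common color $k$, so

$$2k\eta\le\mu\big([u_{a-1},t_a)\big)+\mu\big([t_a,u_a)\big)=\mu\big([u_{a-1},u_a)\big)<(k+1)\eta .$$

Hence $k=0$, which proves the claim. ∎

**Theorem 1.** *For all integers $s,K\ge1$ and every $\gamma\in(0,1)$, there is $n_0=n_0(s,K,\gamma)$ such that the following holds. Let $n\ge n_0$, and fix any learner of capacity at most $s-1$. There are a finitely supported distribution $P$, realizable by $\mathcal H_s$, and a deterministic label-only attack with these properties.*

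*(a) If the learner is trained on $n$ independent records from $P$, then with probability at least $1-\gamma$ every accused record is a training record.*

*(b) Whenever the output satisfies $\operatorname{err}_P(f)\le K/n$, the attack accuses at least $K$ distinct records.*

*(c) With probability at least $1-\gamma$, no record that the attack can accuse appears more than once among $2n$ independent draws from $P$.*

*Proof.* The order of the choices matters. We fix the sizes of levels $1,\dots,K$ in increasing order, and then place their records in decreasing order.

**Step 1: sizes.** Put $R_0=s$. Given $R_0,\dots,R_{j-1}$, define the *nodes* of level $j$ to be the elements of

$$V_j=[R_0]\times\dots\times[R_{j-1}],$$

ordered lexicographically. A *split* is a partition of $V_j$ into $s$ nonempty runs of consecutive nodes. Let $G_j\ge1$ be the number of splits, and put

$$r_j=\max\{2s^2,\lceil16K^3G_j/\gamma\rceil\}.$$

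The records of level $j$ have *names* $(\sigma,y,k)$, where $\sigma$ is a split, $y\in\{0,1\}$ and $k\in[r_j]$. Each name has $s$ *slots*, one for each entry of its input.

- If $i\equiv y\pmod 2$, its $i$-th slot is a *left* slot, attached to the first node of the $i$-th run of $\sigma$.
- Otherwise its $i$-th slot is a *right* slot, attached to the last node of that run.

Level $j$ has $m_j=2sG_jr_j$ slots. Number them $1,\dots,m_j$ so that all left slots precede all right slots. Using Lemma 2, set

$$q_j=2^{2G_jr_j}\prod_{1\le i<j}\binom{R_i}{m_i},\qquad R_j=R\Big(m_j,\,q_j,\,s,\,\frac{\gamma}{Km_j}\Big).$$

Finally, put $n_0=4K\sum_{j=1}^KG_j$. None of these numbers depends on $n$ or on the learner.

**Step 2: records and probabilities.** An *address* is an element of $[R_0]\times\dots\times[R_K]$, with coordinates numbered $0,\dots,K$. Identify the addresses, in lexicographic order, with $[M]$. Apply Lemma 1 to the learner's model family to obtain $w_1<\dots<w_M$.

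The property in Lemma 1 can be checked from the values of $f$ on the $\binom Ms$ inputs with entries in $\{w_1,\dots,w_M\}$. Let $(\mathrm{Bad}(f),\mathrm{Cut}(f))$ be the first pair, in a fixed order, that satisfies the lemma. The attacker can compute this pair from label queries.

A *placement* of level $j$ is an increasing tuple $t^j\in[R_j]^{m_j}$. It gives slot number $a$, attached to node $v$, the address

$$(v,t^j_a,1,\dots,1).$$

The slots of a name $(\sigma,y,k)$ lie in successive runs, so their addresses satisfy $\alpha_1<\dots<\alpha_s$. The record with this name has input $(w_{\alpha_1},\dots,w_{\alpha_s})$ and label $y$.

Give each name of level $j$ probability $2K/(nr_j)$. These probabilities sum to $n_0/n\le1$. Put the remaining probability on a filler record with input $(w_M+1,\dots,w_M+s)$ and label $0$. The distribution of the names drawn does not depend on the placements.

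**Step 3: placements.** Suppose $t^{j+1},\dots,t^K$ have been fixed. Let $e$ range over the $q_j$ ways of specifying both

- placements of levels $1,\dots,j-1$, and
- a set $Q$ of names of level $j$.

Let $I_e$ be the set of slots belonging to names in $Q$. Condition on $Q$ being exactly the set of level-$j$ names in the training sample. Under this conditioning, the sample depends on $t^j$ only through $\tau=t^j|_{I_e}$. For every increasing $\tau\in[R_j]^{I_e}$ we may therefore define

$$\mu_{e,\tau}(J)=\mathbb E\big[\text{number of addresses in }\mathrm{Cut}(f)\text{ whose coordinate }j\text{ lies in }J\ \big|\ Q\big].$$

If $Q$ has probability zero, use the zero measure. Each measure has total mass at most $s$.

Lemma 2 gives a placement $t^j$ and separators $u^j_0<\dots<u^j_{m_j}$. Call $[u^j_{a-1},u^j_a)$ the *window* of slot $a$. The conclusion of the lemma holds for all placements of levels $1,\dots,j-1$, so it remains valid when we choose those placements. After $K$ steps, $P$ is fully defined.

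All slots have distinct addresses. Within level $j$, they differ in coordinate $j$. If $i<j$, then coordinate $j$ equals $1$ for a slot of level $i$ and is at least $2$ for a slot of level $j$. In particular, distinct names give distinct records.

**Step 4: realizability.** Let $\ell_j$ be the number of left slots of level $j$, and put $c_j=u^j_{\ell_j}$. Then $t^j_a<c_j$ for every left slot and $t^j_a>c_j$ for every right slot. Consider the address $c=(1,c_1,\dots,c_K)$.

Take a name $(\sigma,y,k)$ of level $j$. Suppose the node $(1,c_1,\dots,c_{j-1})$ lies in run $i$ of $\sigma$. The first $i-1$ slots of the name have addresses below $c$, and the last $s-i$ have addresses above $c$. The $i$-th slot lies below $c$ exactly when it is a left slot.

The number of entries below $w_c$ is thus $i$ if $i\equiv y\pmod 2$, and $i-1$ otherwise. In both cases its parity is $y$. The filler has no entry below $w_c$. Hence $h_{w_c}$ labels every record correctly.

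**Step 5: the attack and proof of (a).** Accuse a record of level $j$ if some address in $\mathrm{Cut}(f)$ has its coordinate $j$ in the window of one of the record's slots. Never accuse the filler.

Fix a slot of level $j$, and condition on any set $Q$ that omits its name. By Step 3 and Markov's inequality, the probability that this slot causes an accusation is less than $\gamma/(Km_j)$. Averaging over $Q$ and summing over all slots of all levels bounds the probability of a false accusation by $\gamma$.

**Step 6: proof of (b).** Suppose no record of some level $j$ is accused. We show that $\operatorname{err}_P(f)>K/n$.

The windows of level $j$ partition $[u^j_0,u^j_{m_j})$, so no cut has its coordinate $j$ in that range. Consider a cut whose first $j$ coordinates form the node $v\in V_j$. If its coordinate $j$ is below the range, mark the boundary immediately before $v$. Otherwise mark the boundary immediately after $v$.

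At most $s-1$ boundaries are marked. Discard any marks at the two outer ends of $V_j$. Since $|V_j|\ge s$, we can extend the remaining marks to exactly $s-1$ interior boundaries. They define a split $\sigma$.

Let run $i$ of $\sigma$ start at node $v$ and end at node $v'$. Let $J_i$ be the interval of addresses whose first $j+1$ coordinates lie between $(v,u^j_0)$ and $(v',u^j_{m_j}-1)$, inclusive. A cut in $J_i$ would have marked a boundary strictly inside this run. Hence $J_i$ contains no cut. On the other hand, $J_i$ contains the address of the $i$-th slot of every name with split $\sigma$.

By Lemma 1, $f$ takes a single value on all records with split $\sigma$ whose addresses avoid $\mathrm{Bad}(f)$. Since slots have distinct addresses, this excludes fewer than $s^2$ records. There are $r_j$ records with split $\sigma$ and each label. Thus $f$ misclassifies more than $r_j-s^2\ge r_j/2$ records, and

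$$\operatorname{err}_P(f)>\frac{r_j}{2}\cdot\frac{2K}{nr_j}=\frac Kn .$$

A model with error at most $K/n$ therefore causes an accusation at each of the $K$ levels.

**Step 7: proof of (c).** The probability that a record other than the filler is repeated in $2n$ draws is at most

$$\binom{2n}{2}\sum_{j=1}^K2G_jr_j\Big(\frac{2K}{nr_j}\Big)^2\le\sum_{j=1}^K\frac{16K^2G_j}{r_j}\le\gamma .\qquad∎$$

Suppose the learner has expected error at most $C/n$ on every realizable distribution. By Markov's inequality, the attack then names at least $K$ training records, and no other record, with probability at least $1-C/K-\gamma$. We now turn this attack into a bound on mutual information.

**Theorem 2.** *Let $s,K\ge1$ and $n\ge n_0(s,K,1/(2K))$. For every learner of capacity at most $s-1$, there is a distribution $P$, realizable by $\mathcal H_s$, such that*

$$\mathbb I_P+n\,\mathbb E\operatorname{err}_P(f)\ge K-2 .$$

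*Proof.* Use the distribution and attack of Theorem 1 with $\gamma=1/(2K)$. Let $\mathcal E$ be the event that at least $K$ records are accused, that each accused record occurs exactly once in $\mathcal D$, and that $U$ selects all these occurrences. Parts (a)–(c) and Markov's inequality give

$$\Pr[\mathcal E]\ge1-\frac{n\,\mathbb E\operatorname{err}_P(f)}{K}-\frac1K .$$

Now keep $(\mathcal D,f)$ and replace $U$ by an independent uniform vector. The event $\mathcal E$ requires this vector to select at least $K$ specified entries of $\mathcal D$. Its probability is therefore at most $2^{-K}$. The divergence between the original law and this new law is $\mathbb I(U;f\mid\mathcal D)$. Inequality (1) completes the proof. ∎

The conjecture of Steinke and Zakynthinou is stated in terms of training error. Theorem 2 rules out that form as well for these learners, because expected test error is at most twice the expected training error plus $3\mathbb I_P/n$ (Steinke and Zakynthinou 2020a).

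### 3.3 Bounded Leakage at the Threshold

For $a\in\mathbb N^s$, define a decision list $f_a$ as follows. On input $x$, find the first $i\in[s]$ with $x_i\ge a_i$ and output $(i-1)\bmod2$. If there is no such $i$, output $s\bmod2$. Taking all thresholds equal to $c$ gives $h_c$.

**Theorem 3.** *The family $\{f_a:a\in\mathbb N^s\}$ has VC dimension at most $s$. There is a deterministic learner with outputs in this family that fits every sample realizable by $\mathcal H_s$. For every $n$ and every realizable $P$, it satisfies*

$$\mathbb E\operatorname{err}_P(f)\le\frac{s}{n+1},\qquad\mathbb I_P\le2s .$$

*Proof.* **Capacity.** Let $\mathcal L_i$ be the family of lists that begin at test $i$. The family $\mathcal L_{s+1}$ consists of one constant function.

Suppose $\mathcal L_i$ shatters a nonempty finite set $Y$, and choose $x\in Y$ with the largest $i$-th entry. If a list gives $x$ the label $i\bmod2$, then $x_i<a_i$, so every input in $Y$ proceeds beyond test $i$. Hence $\mathcal L_{i+1}$ shatters $Y\setminus\{x\}$. Each test therefore adds at most one to the VC dimension.

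**The learner.** Put $a_0=1$. For $i=1,\dots,s$, define

$$a_i=\max_{(x,y)\text{ in the sample}}\ \min\{c\ge a_{i-1}:h_c(x)=y\}, \tag{2}$$

with $a_i=1$ for the empty sample. If $h_{c^*}$ fits the sample, induction shows that these numbers exist and that $a_0\le a_1\le\dots\le a_s\le c^*$. The learner outputs $f_a$.

Consider a training record $(x,y)$. Suppose the list stops at test $i$. Then $x_i\ge a_i$, and either $i=1$ or $x_{i-1}<a_{i-1}$. Thus $h_c(x)=(i-1)\bmod2$ for every $c\in[a_{i-1},a_i]$. By (2), some $c$ in this interval gives the label $y$, so the list is correct. If the list never stops, then $x_s<a_s\le c^*$, and $y=s\bmod2$ as required.

**Error and information.** The rest is the standard argument for stable compression schemes (Bousquet et al. 2020; Haghifam et al. 2021). Call a position in the sample *essential* if deleting it changes $a$. For each $i$, fix one position attaining the maximum in (2). Deleting any other position changes no threshold, so at most $s$ positions are essential.

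In a sample of size $n+1$, a model trained on the first $n$ records can misclassify the last only if the last position is essential. Exchangeability gives the error bound.

For the information bound, fix $\mathcal D$. Since the bits of $U$ are independent and the learner is deterministic,

$$\mathbb I(U;f)\le\sum_{k=1}^n\mathbb I(U_k;f\mid U_{-k})=\sum_{k=1}^n\Pr[\text{flipping }U_k\text{ changes }f].$$

If flipping $U_k$ changes $f$, then position $k$ is essential in at least one of the two samples. The last sum is therefore at most $2s$. Averaging over $\mathcal D$ completes the proof. ∎

Theorems 2 and 3 together prove the threshold stated in Section 2. We next apply the lower bound to three familiar kinds of model.

**Example 1 (ensembles).** Suppose the learner outputs

$$f(x)=\varphi\big(h_{c_1}(x),\dots,h_{c_k}(x)\big),\qquad k\le s-1,$$

where the hypotheses and the Boolean function $\varphi$ may depend on the sample in any way. The conclusion of Lemma 1 holds directly, with

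$$w_\beta=\beta,\qquad\mathrm{Bad}=\emptyset,\qquad\mathrm{Cut}=\{c_1-1,\dots,c_k-1\}\cap[M].$$

The proofs of Theorems 1 and 2 use capacity only through that lemma, so both apply to these ensembles.

A majority of three empirical risk minimizers has expected error $O(d/n)$ (Aden-Ali et al. 2024). For $s\ge4$, every method of training three voters to error $O(1/n)$ has unbounded CMI. Using this majority as the base learner of Hanneke and Wang (2026) gives a function of fifteen hypotheses. Its expected error is $O(d/n)$, and its predictions on $\mathcal D$ reveal $O(d)$ bits. For $s\ge16$, label queries at other inputs nevertheless expose an unbounded number of records.

Conversely, $2s+1$ voters suffice. Continue (2) up to $a_{2s+1}$ and take the majority of the $h_{a_i}$. For a training input, at most $s$ of the intervals $[a_{i-1},a_i)$ contain an entry. For every other $i$, the value of $h_c$ on that input is constant over $c\in[a_{i-1},a_i]$, so $h_{a_i}$ is correct. The majority thus fits the sample. The argument of Theorem 3 gives expected error at most $(2s+1)/(n+1)$ and information at most $4s+2$ bits.

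**Example 2 (neural networks).** The target

$$h_c(x)=\sum_{i=1}^s(-1)^{i+1}\mathbf 1[x_i<c]$$

is a threshold network whose only trainable parameter is a shared bias. A ReLU architecture with $W$ weights, $L$ layers and a thresholded output has VC dimension $O(WL\log W)$ (Bartlett et al. 2019). Theorem 2 therefore applies whenever $WL\log W$ is below a sufficiently small constant times $s$. For such an architecture, no loss function, weight noise or mutual information regularizer can give both error $O(1/n)$ and bounded information on this task.

**Example 3 (linear classifiers).** Encode $x$ by the coefficient vector $v(x)\in\mathbb R^{s+1}$ of the polynomial $\prod_i(x_i+\tfrac12-z)$ in the variable $z$. This encoding is injective, and

$$h_c(x)=\mathbf 1\big[\langle(1,c,\dots,c^s),v(x)\rangle<0\big].$$

The threshold therefore occurs already for a one-parameter family of linear classifiers.

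## 4 Related Work

### 4.1 Membership Inference Attacks

Shokri et al. (2017) demonstrated membership attacks on trained networks, and Yeom et al. (2018) related them to overfitting. Jha et al. (2020) bound attack success from above for a given amount of mutual information. We bound from below both the information and the number of identifiable records that accuracy forces.

Unavoidable tracing is known for high-dimensional mean estimation (Dwork et al. 2015) and stochastic convex optimization (Attias et al. 2024; Voitovych et al. 2025). There, the number of traced records grows with the dimension of the problem. In Theorem 1, both the VC dimension and the number of input coordinates stay fixed as this number grows.

### 4.2 Privacy Preserving Machine Learning

Bun et al. (2015) showed that privately locating a point between the smallest and largest sample values is impossible on an infinite ordered domain. Alon et al. (2019) used Ramsey's theorem to prove that thresholds on such a domain cannot be privately learned, even improperly. Livni and Moran (2020) applied this method to PAC-Bayes bounds.

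Lemma 2 follows that line of argument. Lemma 1 is a finite version of the shrinking of indiscernible sequences in model theory (Simon 2015), with an exact count of the cuts. Thresholds alone cannot give our result, since they have a learner with constant CMI. The new ingredient is the nested family of splits, which forces a separate disclosure at each of arbitrarily many levels.

### 4.3 Generalization, Information and Compression

Bassily et al. (2018) proved lower bounds on the unconditional mutual information of proper consistent learners. That quantity can be large because a single record has many bits, whereas CMI counts at most one bit per pair of records.

The closest earlier result is the CMI lower bound of Haghifam et al. (2021). It is deduced from the sample complexity lower bound for proper learning of Bousquet et al. (2020). To our knowledge, Theorem 2 is the first CMI lower bound that grows with $n$ and holds for all learners in a model family able to learn a binary VC class at the optimal rate.

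Related obstructions are known for sample compression. Chase et al. (2024) showed that embedding a class in an extremal class can increase its VC dimension exponentially. Hanneke and Shaeiri (2026a, 2026b) refuted the stable compression conjecture and proved an exponential lower bound for proper compression. Those results concern particular ways of representing a sample or a class. Our lower bound assumes no compression structure and allows arbitrary randomization and training errors.

## 5 Scope of the Lower Bound

The result is asymptotic and worst-case. Each level invokes a Ramsey number determined by the preceding levels, so the proved growth in leakage is extremely slow. The theorem separates bounded from unbounded leakage, but gives no useful estimate at practical sample sizes.

The distribution depends on $n$ and on the learner, as is usual in minimax lower bounds. The attack makes finitely many queries, and we make no claim about its efficiency.

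The accuracy requirement also matters. We treat error $O(1/n)$, with any constant factor, and draw no conclusion about learners that accept error $O(\log n/n)$.

## 6 Conclusions and Future Work

We have determined the exact model capacity needed to learn $\mathcal H_s$ at the rate $1/n$ with bounded membership information. It is $s$, although the task has VC dimension $O(\log s)$ and three voters suffice for optimal error. Below this capacity, every learner that attains this rate exposes an unbounded number of individual training records.

Any positive solution of the unrestricted Steinke–Zakynthinou conjecture must therefore use model families of exponential VC dimension. The class $\mathcal H_s$ is a concrete test case. Theorem 3 gives $2s$ bits, while the conjecture asks for $O(\log s)$. It would also be useful to find the true growth rate of $\Lambda_D(n)$ for $D<s$, and to identify the capacity threshold of other classes.

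## Ethical and Broader Impact

Limiting model size is sometimes proposed as a defense against membership inference. Our result shows that it cannot by itself guarantee bounded leakage, even when the model generalizes optimally. Example 1 also shows that an audit of predictions on candidate records can miss information available through other queries. The attack is a mathematical construction for a designed distribution and is not a practical tool against deployed systems.
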